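# State-space Models with a Spectral Gap have a Memory Horizon Exponential in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable state-space models forget exponentially fast, and Wang and Xue showed that layer-wise nonlinearity does not change this asymptotically. An asymptotic rate, however, does not say how long a model can remember, and the known quantitative versions depend on the size of the weights. We determine the limit that holds for all weights. Consider models whose eigenvalues have modulus at most $1/2$, with arbitrary continuous maps between layers. They must approximate, for all time and to error $\epsilon$, a moving average with time constant $\tau$. Put $T=\tau\log(1/\epsilon)$. Linear models need $\Theta(T)$ recurrent states, while we show that $O(\log T)$ suffice with layer-wise nonlinearity. This is optimal up to a constant when $\epsilon\le1/\tau$, and up to a factor $\log\log T$ for every $\epsilon\le 1/3$. At fixed depth $L$, the optimal width is $T^{\Theta(1/L)}$.

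## 1 Introduction

A state-space model (SSM) alternates linear recurrences with nonlinear maps that act on one time step. Wang and Xue [1] proved that such models are universal, and that the memory function of a stable model decays exponentially. Long memory is therefore usually sought by moving eigenvalues towards the unit circle.

Can depth and nonlinearity produce a slow time scale when every eigenvalue is far from the unit circle? The decay theorem leaves this open, because its constants depend on the model. Later quantitative results [2, 3, 4] assume bounds on weights or derivatives. Counting dimensions does not help either, since a slow moving average has only one state.

We answer the question in both directions. Our contributions are the following.

1. We construct models with a spectral gap in which a constant number of additional states doubles the memory horizon. Under the same gap, the horizon of a linear model is proportional to its number of states. Nonlinearity thus gives an exponential saving even for a linear target.
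2. We prove a non-asymptotic memory bound with no assumption on weights, Lipschitz constants or precision. With $L$ layers of width $m$, the horizon is at most $(Lm)^{O(L)}$.
3. Together these determine the optimal number of states, up to a constant when $\epsilon\le1/\tau$ and up to a factor $\log\log T$ otherwise.

## 2 Background

This section fixes the model class, the target and the notion of error. Logarithms are natural unless a base is shown.

### 2.1 State-space models

For inputs $x_t\in[-1,1]$, $t\ge1$, a model with $L\ge1$ layers is

$$
\begin{aligned}
h^l_t&=W_lh^l_{t-1}+\phi_l(x_t,h^1_t,\dots,h^{l-1}_t),\qquad h^l_0=0\in\mathbb R^{m_l},\\
\hat y_t&=\phi_{L+1}(x_t,h^1_t,\dots,h^L_t).
\end{aligned}\tag{1}
$$

The maps $\phi_l$ are arbitrary continuous functions. This covers the architecture of [1], as well as skip connections and position-wise networks of any size. The **width** is $m=\max_l m_l$ and the **number of states** is $N=\sum_l m_l$.

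A model is **fast** if every eigenvalue of every $W_l$ has modulus at most $1/2$. Complex eigenvalues and Jordan blocks are allowed. A model is **linear** if every $\phi_l$ is affine.

### 2.2 Memory function and memory horizon

The memory function of [1] is the size of the derivative of the step response, or of its increment in discrete time. Their Theorem 3.13 concerns its behaviour as $t\to\infty$. We instead ask how slow a target the model can follow. The target is the exponential moving average

$$
y_t=\mu y_{t-1}+(1-\mu)x_t,\qquad y_0=0,\qquad \mu=e^{-1/\tau}.\tag{2}
$$

A model **has error $\epsilon$** if $|y_t-\hat y_t|\le\epsilon$ for all inputs and all $t\ge1$. Throughout,

$$
\tau\ge3,\qquad 0<\epsilon\le\tfrac13,\qquad T=\tau\log(1/\epsilon).
$$

We call $T$ the **memory horizon**. It is the age beyond which inputs carry total weight $\epsilon$.

Uniformity in time matters. On a finite interval, one state can record $2^{-t}$, and the second state $h_t=h_{t-1}/2+(2\mu)^{-t}x_t$ then determines $y_t$. A stable model eventually loses this clock.

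## 3 Main results

We begin with the linear baseline. Next we show that one layer can recall a long sparse signal, and that a second layer can make the signal sparser. Alternating the two gives the upper bound. The lower bound comes from a cancellation property shared by all fast recurrences.

### 3.1 Linear SSM needs as many states as the horizon

**Proposition 3.1.** *A fast linear model of any depth with error $\epsilon$ has $N\ge T/50$. A shift register with $\lceil T\rceil$ states has error $\epsilon$.*

This is a classical kind of estimate for rational functions with restricted poles [5]. Appendix A gives a proof.

### 3.2 One layer recalls a sparse signal

For the construction we use bounded two-sided sequences, on which (1) has a unique bounded solution. Inputs and outputs may be vectors. Fix any $r\in(0,1/2]$.

A map on a bounded set of sequences is **realizable** with widths $(m_1,\dots,m_L)$ if it is a limit, uniformly in input and time, of models with these widths whose $W_l$ are diagonal with eigenvalues in $(0,r]$. A sequence is **$(s,D)$-sparse** if any $D$ consecutive entries include at most $s$ nonzero ones.

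**Proposition 3.2.** *On a bounded set of $(s,D)$-sparse sequences, the map that outputs the window $(u_t,\dots,u_{t-D+1})$ is realizable with one layer of width $2s$.*

The proof is in Appendix B.2. As in Prony's method, $2s$ exponential sums determine $s$ spikes. The width does not depend on $D$.

### 3.3 Two more states make the signal sparser

Write $(Su)_t=\sum_{k\ge0}\mu^ku_{t-k}$, so that $y=(1-\mu)Sx$.

**Proposition 3.3.** *Let $K\ge2$ be even and $M,\eta>0$. There is a one-layer model with $W=\operatorname{diag}(r,r)$ that reads the window $(u_t,\dots,u_{t-5K+1})$ and outputs $(z_t,u'_t)$ such that, whenever $\|u\|_\infty\le M$:*

1. *$\|Su-z-Su'\|_\infty\le\eta/(1-\mu)$;*
2. *$u'$ is $(36,K)$-sparse;*
3. *$\|u'\|_\infty\le8\tau^2M$.*

The proof is in Appendix B.3. One would like to collect the input and release it once every $K$ steps. This fails because a stable time-invariant model has no clock. For example, its response to an input of period two has period two.

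We first subtract a local estimate of $Su$ whose residual vanishes unless an auxiliary signal changes. The changes of that signal then drive a clock. Thus a clock is available whenever one is needed.

### 3.4 Logarithmically many states suffice

**Theorem 3.4.** *Let $b\ge2$ and $J\ge0$ be integers with*

$$
b^{J+1}\ge4(J+1)\,T\log T.\tag{3}
$$

*There is a model with error $\epsilon$ that has $2J+1$ layers, width at most $360b$, and diagonal recurrences with eigenvalues in $(0,r]$. Its maps $\phi_l$ can be taken to be sigmoidal networks.*

Appendix B.4 proves this by alternating the two propositions. Each pair of layers multiplies the accessible time span by $b$.

**Remark 3.5.** Large gains are unavoidable. Suppose $\|W_l\|\le1/2$ and every $\phi_l$ is $\Lambda$-Lipschitz in each argument. In the norm $\sup_{k\ge0}(3/4)^k|x_{t-k}|$, each recurrence has gain at most $3$, so $\hat y_t$ has Lipschitz constant at most $\Lambda(1+3\Lambda)^L$. Comparing long runs of $+1$ and $-1$, each followed by $\lfloor\tau\rfloor$ zeros, gives

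$$
\Lambda(1+3\Lambda)^L\ge(e^{-1}-\epsilon)(4/3)^{\lfloor\tau\rfloor}.
$$

The lower bound below permits arbitrary gains.

### 3.5 Recent inputs can cancel the distant past

A **continuum** is a nonempty compact connected subset of a Euclidean space. Sums of sets are Minkowski sums.

**Proposition 3.6.** *Let $A\in\mathbb R^{d\times d}$ have spectral radius at most $1/2$, and put $n=22d^6$. Let $U,V$ be continua, let $v^-,v^+\in V$, and let $\psi:U\to\mathbb R^d$ be continuous. Set*

$$
B=\operatorname{conv}\big(\psi(U)-\psi(U)\big),\qquad Q=\sum_{i\ge n}A^iB.
$$

*For every continuous $p:V\to Q$ there is a continuum $\Gamma\subset U^n\times V$, meeting both $U^n\times\{v^-\}$ and $U^n\times\{v^+\}$, on which*

$$
\sum_{i=0}^{n-1}A^i\psi(u_i)+p(v)
$$

*is constant.*

The proof is in Appendix B.5. Here $p(v)$ is the contribution of old inputs to a state, and the last $n$ inputs cancel its variation exactly. Two features allow iteration through the layers: $n$ does not depend on $\psi$, and $\Gamma$ is again connected.

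### 3.6 Memory horizon of SSM

**Theorem 3.7.** *Every fast model with $L$ layers, width $m$, $N$ states and error $\epsilon$ satisfies*

$$
T\le(10^7Lm^{12})^L\qquad\text{and}\qquad T\le(10^{10}N)^N.
$$

*If $\epsilon\le1/\tau$, it also satisfies $T\le10^{10N}$.*

The proof is in Appendix B.6. Layer by layer, we build a connected family of input words that all return the model to one state but have different averages.

**Corollary 3.8.** *Among fast models with error $\epsilon$, let $N^*$ be the least number of states, and let $m_L^*$ be the least width at depth at most $L$. There are absolute constants $c,C>0$ such that*

$$
\frac{c\log T}{\log\log T}\le N^*\le C\log T,\qquad
cL^{-1/12}\,T^{1/(12L)}\le m_L^*\le C(T\log T)^{2/L}.
$$

*If $\epsilon\le1/\tau$, then $N^*=\Theta\big(\log\tau+\log\log(1/\epsilon)\big)$.*

The lower bounds are rearrangements of Theorem 3.7. For $N^*$, apply Theorem 3.4 with $b=2$ and $J=O(\log T)$. For $m_L^*$, take $J=\lceil L/2\rceil-1$ and the least $b$ satisfying (3).

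The separation extends to power-law memory. Fix $a>0$ and replace (2) by its average over $\tau$ under the law $\Pr(\tau>s)=(3/s)^a$, $s\ge3$. Inputs older than $k$ steps then carry weight of order $k^{-a}$.

**Corollary 3.9.** *For this target, as $\epsilon\to0$, fast linear models need $\Omega(\epsilon^{-1/a})$ states. With layer-wise nonlinearity, $O(\log^3(1/\epsilon))$ fast states suffice.*

The proof is in Appendix B.7.

## 4 Related Work

We discuss earlier results on memory and depth, and then the sources of our techniques.

**Memory of recurrent models.** Li et al. [6] established the curse of memory for linear RNNs, and Wang, Li and Li [3] extended it to nonlinear RNNs. The closest strengthening of [1] is due to Wang and Li [2]. Their bound on the memory function has a prefactor that grows with the weight norm and the Lipschitz constant of the activation. Song [4] obtains a geometric envelope for nonlinear recurrences under contraction and derivative bounds. We know of no earlier bound on the cost of a spectral gap for arbitrary continuous layer-wise maps, and of no earlier construction with logarithmically many states.

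**Depth in state-space models.** Bao et al. [7] show that, without norm constraints, $L$ linear layers of width $m$ are comparable to one layer of width $Lm$. Orvieto et al. [8] prove universality on finite horizons, using a counter to supply the time. Depth has also been studied for function composition at finite precision [9] and for noncommuting dynamics [10]. In our setting the target is linear and scalar, and the role of depth comes entirely from the spectral gap.

**Techniques.** Our local estimate is modelled on the max–min formula of isotonic regression [11] and on Lindley's recursion [12]. The timers use the relation between sums of exponentials and max-plus arithmetic [13]. Extracting markers from a signal, with periodic signals as the obstruction, is an idea from symbolic dynamics [14]. Interior points of sums of continua and of fractal sets are studied in [15, 16], and Kominers [17] applies the Shapley–Folkman lemma to such sums. Proposition 3.6 requires in addition a connected family of solutions and a bound uniform in $\psi$.

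## 5 Discussion

Table 1 collects the costs of approximating (2).

| Eigenvalues | Layer-wise maps | Depth | States needed |
|---|---|---|---|
| unrestricted | affine | $1$ | $1$ |
| modulus $\le1/2$ | affine | any | $\Theta(T)$ |
| modulus $\le1/2$ | continuous | fixed $L$ | $T^{\Theta(1/L)}$ |
| modulus $\le1/2$ | continuous | any | $\Theta(\log T)$ for $\epsilon\le1/\tau$ |

*Table 1: Recurrent states needed for memory horizon $T$.*

The state count in Theorem 3.4 is independent of $r$. A model can therefore have an arbitrarily fast asymptotic decay rate and still follow a slow target with $O(\log T)$ states. In particular, the decay theorem of [1] cannot be strengthened to a weight-free bound on the horizon that is subexponential in $N$. Theorem 3.7 gives essentially the strongest such bound that is true.

## 6 Conclusion

We have measured how much memory layer-wise nonlinearity can add to fast linear recurrences. In a linear model the time scales of the layers add. With nonlinearity they can multiply, and $L$ layers of width $m$ never exceed the horizon $(Lm)^{O(L)}$.

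Two questions remain. At constant error, the optimal state count lies between $\log\tau/\log\log\tau$ and $\log\tau$. At fixed depth, the constant in the exponent $\Theta(1/L)$ is undetermined.

## Appendix A. Memory of fast linear models

We prove Proposition 3.1. Truncating the kernel $\rho_k=(1-\mu)\mu^k$ after $\lceil T\rceil$ terms gives the upper bound.

The output of a linear model is an input-independent term plus a convolution with some kernel $\hat\rho$. Comparing inputs $x$ and $-x$ shows that $\|\rho-\hat\rho\|_1\le\epsilon$. The joint state matrix is block triangular with diagonal blocks $W_l$. Let $\lambda_1,\dots,\lambda_N$ be its eigenvalues. Then $\hat H(z)=\sum_k\hat\rho_kz^{-k}$ is rational, and $\hat H(z)\prod_j(z-\lambda_j)$ is a polynomial. Hence

$$
E(z)=\left(\frac{(1-\mu)z}{z-\mu}-\hat H(z)\right)\frac{z-\mu}{1-\mu z}\prod_{j=1}^N\frac{z-\lambda_j}{1-\bar\lambda_jz}
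$$

is analytic on the closed unit disc, and $|E|\le\epsilon$ on the circle. The maximum principle and $\tau\ge3$ give

$$
\epsilon\ge|E(\mu)|\ge\frac{\mu}{1+\mu}\left(\frac{2\mu-1}{2-\mu}\right)^N\ge\frac25e^{-7N/\tau}.
$$

Since $\epsilon\le1/3$, we get $N\ge\frac\tau7\log\frac2{5\epsilon}\ge T/50$. ∎

## Appendix B. Proof

### B.1 Tools

We use three classical results.

* **Browder's theorem [18].** Let $X\subset\mathbb R^d$ be nonempty, compact and convex, and let $f:X\times[0,1]\to X$ be continuous. Then $\{(z,v):f(z,v)=z\}$ contains a continuum that projects onto $[0,1]$.
* **Shapley–Folkman lemma [19].** For nonempty sets $E_i\subset\mathbb R^q$, every point of $\sum_i\operatorname{conv}E_i$ is a sum of points $\sigma_i\in\operatorname{conv}E_i$ with $\sigma_i\in E_i$ for all but at most $q$ indices.
* **Auerbach's lemma.** A finite-dimensional normed space has a basis $e_j$ of unit vectors whose dual basis $f_j$ consists of unit functionals. Consequently $\|z\|\le\sum_j|f_j(z)|$ and $\|f\|_*\le\sum_j|f(e_j)|$.

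**Lemma B.1.** *If $A\in\mathbb R^{d\times d}$ has spectral radius at most $1/2$, then for every $j\ge0$ there are real $a_{j,i}$ with*

$$
A^j=\sum_{i=0}^{d-1}a_{j,i}A^i,\qquad\sum_i|a_{j,i}|\le6^{d-1}(3/4)^j.
$$

*Proof.* Reduce $z^j$ modulo the characteristic polynomial, and write the remainder in Newton's form at the eigenvalues. The coefficient of $\prod_{i\le q}(z-\lambda_i)$ is the complete homogeneous symmetric polynomial of degree $j-q$ in $\lambda_1,\dots,\lambda_{q+1}$. Its modulus is at most $\binom jq2^{q-j}$. The coefficients of the product have absolute sum at most $(3/2)^q$. The total is at most

$$
2^{-j}\sum_{q<d}\binom jq3^q\le2^{-j}6^{d-1}\sum_q\binom jq2^{-q}=6^{d-1}(3/4)^j.\qquad∎
$$

### B.2 Proof for Proposition 3.2

Let $X$ be the set of $(s,D)$-sparse sequences bounded by $M$. For $0<\theta\le r/(2s)$, use the states

$$
h_{t,i}=i\theta\,h_{t-1,i}+u_t,\qquad i=1,\dots,2s.
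$$

By shift invariance it suffices to decode at $t=0$. Let $u,u'\in X$ have states $h,h'$ at that time, and put $\delta=u-u'$. Then

$$
\sum_{k<D}i^k\,\theta^k\delta_{-k}=h_i-h'_i+O(\theta^D),
$$

with a constant depending only on $s,D,M$. At most $2s$ terms on the left are nonzero.

By Descartes' rule of signs, a nonzero polynomial with at most $2s$ terms has fewer than $2s$ positive roots. So any set of at most $2s$ columns of the matrix $(i^k)$ is linearly independent. There are finitely many such sets, and therefore

$$
\max_{k<D}|\delta_{-k}|\le C\big(\theta+\theta^{1-D}|h-h'|\big)
$$

with $C$ independent of $\theta$.

Choose finitely many $u^{(j)}\in X$ whose states form a $\theta^D$-net of all attained states. Choose continuous weights $\omega_j\ge0$ on $\mathbb R^{2s}$, supported within distance $2\theta^D$ of the respective net points, that sum to one on the attained states. The readout

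$$
\sum_j\omega_j(h)\big(u^{(j)}_0,\dots,u^{(j)}_{1-D}\big)
$$

has error at most $3C\theta$ in each coordinate. Let $\theta\to0$. ∎

### B.3 Proof for Proposition 3.3

**Step 1: a local estimate.** For $s\le t$ define the increasing affine maps

$$
F_{s,t}(c)=\mu^{t-s}c+\sum_{s<i\le t}\mu^{t-i}u_i.
$$

They satisfy $F_{s,t}\circ F_{q,s}=F_{q,t}$. The map $G_t=\max_{1\le j\le K}F_{t-j,t}$ is $\mu$-Lipschitz. Its fixed point $\alpha_t$ is the largest of the fixed points of these $K$ affine maps, so it is a continuous function of $u_{t-K+1},\dots,u_t$. Put

$$
c_t=\min_{t-K<s\le t}\alpha_s,\qquad w_t=G_t(c_t).
$$

We claim that also

$$
w_t=\max_{0\le j\le K-1}F_{t-j,t}(c_t).\tag{4}
$$

Consider the maximum over $0\le j\le K$. Since $c_t\le\alpha_t$, we have $c_t\le G_t(c_t)$, so removing the term $j=0$ does not change it. Next choose $s\in(t-K,t]$ with $\alpha_s=c_t$. Then $F_{t-K,s}(c_t)\le G_s(c_t)=c_t$, and applying $F_{s,t}$ gives $F_{t-K,t}(c_t)\le F_{s,t}(c_t)$. So removing the term $j=K$ instead does not change it either. This proves (4).

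By (4) at time $t-1$, we have $\mu w_{t-1}+u_t=G_t(c_{t-1})$. The residual $v_t=\mu w_{t-1}+u_t-w_t$ therefore satisfies

$$
Su=w+Sv,\qquad |v_t|=|G_t(c_{t-1})-G_t(c_t)|\le|c_t-c_{t-1}|.\tag{5}
$$

Each $F_{s,t}$ preserves the interval $|c|\le M/(1-\mu)$. Hence $|c_t|\le M/(1-\mu)$ and $|v_t|\le2M/(1-\mu)$.

**Step 2: two timers.** Put $k=K/2$ and $\eta'=\eta/K$. Choose $R>0$ with $Kr^{R\eta'}\le r^K$. The two recurrent states are

$$
a^\sigma_t=r\,a^\sigma_{t-1}+r^{-\sigma Rc_t},\qquad\sigma\in\{+1,-1\}.
$$

For a fixed $\sigma$, write $\ell_t=\log_{1/r}a^\sigma_t$ and $g_t=\ell_t+t$. The sequence $g$ is nondecreasing.

Let $\zeta$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Define the markers

$$
e^\sigma_t=\zeta(\ell_t-\ell_{t-k}+k)\,\zeta\big(\operatorname{dist}(\ell_t,k\mathbb Z)\big),\qquad e_t=\max(e_t^{+1},e_t^{-1}).
$$

The argument of the first factor is $g_t-g_{t-k}$.

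**Step 3: the markers are sparse.** Suppose $e^\sigma_t>0$ and $e^\sigma_{t-j}>0$, where $0\le j<k$. Then $g_t-g_{t-j}\in[0,2)$, so

$$
\ell_{t-j}-\ell_t\in(j-2,j].
$$

This difference is also at distance less than $4$ from $k\mathbb Z$, which excludes $6\le j\le k-4$. At most nine values of $j$ remain. Taking $t$ to be the last marker in an interval shows that $e^\sigma$ is $(9,k)$-sparse. Thus $e$ is $(36,K)$-sparse.

**Step 4: every significant change is followed by a marker.** We show that

$$
|c_t-c_{t-1}|>\eta\quad\Longrightarrow\quad e_s=1\text{ for some }s\in[t,t+2K-2].\tag{6}
$$

First suppose that, for some time $q$ and sign $\sigma$,

$$
\sigma c_s\le\sigma c_{q-1}-\eta'\qquad(q\le s<q+K).\tag{7}
$$

Since $a^\sigma_{q-1}\ge r^{-\sigma Rc_{q-1}}$, each input to this timer during the interval is at most $r^{R\eta'}a^\sigma_{q-1}$. For $q\le s<q+K$ we obtain

$$
a^\sigma_s\le\big(r^{s-q+1}+Kr^{R\eta'}\big)a^\sigma_{q-1}\le2r^{s-q+1}a^\sigma_{q-1}.
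$$

As $r\le1/2$, this gives $0\le g_s-g_{q-1}\le1$. So the first factor of $e^\sigma_s$ equals $1$ for the $k$ times $s\in[q+k,q+K-1]$. At these times $\ell_s$ is within $1/2$ of $g_{q-1}+\frac12-s$. For one of them, the latter number is within $1/2$ of $k\mathbb Z$, and then $e^\sigma_s=1$.

Now assume $|c_t-c_{t-1}|>\eta$. There are two cases.

* Suppose $c_q<c_{q-1}-\eta'$ for some $q\in[t,t+K-1]$. A running minimum can fall only through its newest entry, so $c_q=\alpha_q$. Hence $c_s\le c_q$ for $q\le s<q+K$, and (7) holds with $\sigma=+1$.
* Otherwise the change at $t$ is a rise, and $c_s\ge c_{t-1}+\eta-(K-1)\eta'=c_{t-1}+\eta'$ for $t\le s<t+K$. Then (7) holds with $q=t$ and $\sigma=-1$.

This proves (6).

**Step 5: releasing the residual at the markers.** Let $\tilde v_t=\operatorname{sign}(v_t)(|v_t|-\eta)_+$, and define

$$
p_t=\sum_{j\ge0}\mu^j\tilde v_{t-j}\prod_{i=0}^j(1-e_{t-i}),\qquad
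u'_t=e_t(\mu p_{t-1}+\tilde v_t),\qquad z_t=w_t+p_t.
$$

Then $p_t=(1-e_t)(\mu p_{t-1}+\tilde v_t)$. Hence $p_t-\mu p_{t-1}+u'_t=\tilde v_t$, that is, $S\tilde v=p+Su'$. With (5) this gives $Su-z-Su'=S(v-\tilde v)$, which proves claim 1. Step 3 proves claim 2. Claim 3 follows from $|u'_t|\le2M/(1-\mu)^2$ and $1/(1-\mu)\le2\tau$.

It remains to check that no further states are needed. By (5) and (6), all terms of $p_t$ with $j\ge2K-2$ vanish. So $(z_t,u'_t)$ is a continuous function of the values $u_s,c_s,\log a_s^{\pm1}$ for $t-3K<s\le t$.

Each such $c_s$ is a continuous function of the given window of length $5K$. Earlier timer values are recovered from the current ones by

$$
a^\sigma_{s-1}=r^{-1}\big(a^\sigma_s-r^{-\sigma Rc_s}\big).
$$

True timer values are at least $r^{RM/(1-\mu)}$. Truncating below at this value before taking logarithms makes the readout continuous everywhere. ∎

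### B.4 Proof for Theorem 3.4

Each model is uniformly continuous in the supremum norm on bounded sets of sequences. This holds because the $\phi_l$ are uniformly continuous on compact sets and $\sum_k\|W_l^k\|<\infty$. Consequently a composition of realizable maps is realizable, with the lists of widths concatenated. Indeed, approximate the outer map first, and then approximate the inner map as closely as the chosen outer model requires. Extra coordinates pass through a layer without using states.

Put $K_j=2b^j$, $\eta=(1-\mu)\epsilon/(4J+4)$ and $u^0=(1-\mu)x$. The sequence $u^0$ is trivially $(36,K_0)$-sparse.

If $u^{j-1}$ is $(36,K_{j-1})$-sparse, it is $(180b,5K_j)$-sparse. Proposition 3.2 realizes its window of length $5K_j$ with width $360b$. Proposition 3.3 with $K=K_j$ then produces $z^j$ and a $(36,K_j)$-sparse sequence $u^j$. After $J$ rounds,

$$
\Big\|y-\sum_{j=1}^Jz^j-Su^J\Big\|_\infty\le\frac\epsilon4,\qquad\|u^J\|_\infty\le(1-\mu)(8\tau^2)^J.
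$$

One more layer of width $360b$ recalls the last $D=b^{J+1}$ entries of $u^J$. Truncating $Su^J$ to these entries costs at most $e^{-D/\tau}(8\tau^2)^J$. This is at most $\epsilon/2$, because

$$
\tau\log(2/\epsilon)+J\tau\log(8\tau^2)\le2T+4JT\log T\le D.
$$

Thus a realizable map is within $3\epsilon/4$ of the target, and some model is within $7\epsilon/8$.

For one-sided inputs, set $x_t=0$ for $t\le0$. The state at time $0$ is then a fixed vector. Subtracting it from the state puts the model in the form (1).

Finally, sigmoidal networks approximate continuous maps uniformly on compact sets [20]. Replace $\phi_{L+1},\dots,\phi_1$ by such networks in this order. By uniform continuity, the total additional error can be kept below $\epsilon/8$. ∎

### B.5 Proof for Proposition 3.6

In Steps 1–4 we assume that $U=V=[0,1]$, $v^-=0$, $v^+=1$, that $A$ is invertible, and that $B$ has nonempty interior. Then $Q$ is a symmetric convex body. Step 5 removes these assumptions. Put $k=14d^4$, so that $n\ge kd^2+8d$.

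**Step 1: a norm in which each arc is small and their sum is large.** For $0\le i<n$ and $s\in[0,1]^n$ define

$$
B_i(s_i)=A^i\operatorname{conv}\big(\psi([0,s_i])-\psi([0,s_i])\big),\qquad Z(s)=Q+\frac1k\sum_{i<n}B_i(s_i).
$$

These sets are continuous and increasing in $s$. The set of $s$ with $B_i(s_i)\subset Z(s)$ for all $i$ is compact and contains $0$. Choose a point of it maximizing $\sum_is_i$, and write $B_i$ and $Z$ for the resulting sets. Let $\|\cdot\|$ be the norm with unit ball $Z$, and let $e_j,f_j$ be as in Auerbach's lemma.

If $s_i<1$, then $B_i$ contains a vector $b_i$ of norm one, since otherwise $s_i$ could be increased. Every signed sum of these vectors lies in $kZ$, so $\sum_i|f_j(b_i)|\le k$ for each $j$. Summing over $j$ shows that at most $kd$ indices have $s_i<1$.

Hence there are $d$ consecutive indices $i_0,\dots,i_0+d-1$ with $s_i=1$ and $i_0\le kd^2$. For these indices $A^iB\subset Z$. Lemma B.1 gives $A^{i_0+j}B\subset6^{d-1}(3/4)^jZ$ for all $j\ge0$, and so

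$$
Q\subset4\cdot6^{d-1}(3/4)^{8d}Z\subset\tfrac12Z.
$$

Comparing support functions in the definition of $Z$ now yields

$$
\sum_{i<n}B_i\supset\frac k2Z,\qquad\text{while}\quad B_i\subset Z\text{ for each }i.\tag{8}
$$

**Step 2: one chord from each arc.** Call $A^i(\psi(\beta)-\psi(\alpha))$, with $\alpha,\beta\in[0,s_i]$, an $i$-chord. Let $E_i\subset(\mathbb R^d)^d$ consist of the tuples with an $i$-chord in one slot and zeros elsewhere.

By (8), we can write $\frac k2e_j=\sum_ib_{ij}$ with $b_{ij}\in B_i$. Since $\frac1d(b_{i1},\dots,b_{id})\in\operatorname{conv}E_i$, we have

$$
7d^3(e_1,\dots,e_d)\in\sum_i\operatorname{conv}E_i.
$$

Apply the Shapley–Folkman lemma. All but $d^2$ summands lie in their sets $E_i$. Let $g_i$ be the chord in such a summand, and set $g_i=0$ for the exceptional indices. Every slot of an exceptional summand has norm at most one. Thus, for each $j$, some subset of the $g_i$ has sum within distance $d^2$ of $7d^3e_j$.

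A unit functional $f$ satisfies $|f(e_j)|\ge1/d$ for some $j$. Hence $\sum_i|f(g_i)|\ge7d^2-d^2\ge6d$. With $z_0=\frac12\sum_ig_i$, comparing support functions gives

$$
P:=\sum_i[0,g_i]\supset z_0+3dZ.
$$

**Step 3: a continuous choice with few fractional coordinates.** We construct a continuous $\theta:P\to[0,1]^n$ such that $\sum_i\theta_i(z)g_i=z$ and at most $d$ coordinates of $\theta(z)$ lie in $(0,1)$.

The fibres of $\theta\mapsto\sum_i\theta_ig_i$ in the cube are polytopes. Their edges are parallel to nonzero kernel vectors of minimal support, and there are finitely many such directions. Choose a linear functional $\omega$ that vanishes on none of them. It has a unique minimizer $\theta(z)$ on each fibre. This minimizer is a vertex, so the $g_i$ at its fractional coordinates are linearly independent. There are therefore at most $d$ such coordinates.

A point minimizes $\omega$ on its own fibre exactly when no feasible direction decreases $\omega$. This depends only on which coordinates equal $0$ and which equal $1$, and it persists when more coordinates reach these values. So the minimizers form a union of closed faces of the cube. This compact set maps continuously and bijectively onto $P$, and hence the inverse $\theta$ is continuous.

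**Step 4: exact cancellation.** Write $g_i=A^i(\psi(\beta_i)-\psi(\alpha_i))$ with $\alpha_i,\beta_i\in[0,s_i]$. Put

$$
u_i(z)=\alpha_i+\theta_i(z)(\beta_i-\alpha_i),\qquad F(z)=\sum_{i<n}A^i\big(\psi(u_i(z))-\psi(\alpha_i)\big).
$$

The $i$-th term of $F(z)$ equals $\theta_i(z)g_i$ when $\theta_i(z)\in\{0,1\}$. Otherwise their difference is a convex combination of two $i$-chords and has norm at most one. Thus $\|F(z)-z\|\le d$. Since $\|p(v)\|\le1/2$, the map

$$
(z,v)\mapsto z_0+z-F(z)-p(v)
$$

sends $(z_0+3dZ)\times[0,1]$ into $z_0+3dZ$. Browder's theorem gives a continuum, projecting onto $[0,1]$, on which $F(z)+p(v)=z_0$. Its image under $(z,v)\mapsto(u_0(z),\dots,u_{n-1}(z),v)$ is the required $\Gamma$.

**Step 5: the general case.** Extend $\psi$ and $p$ continuously to the ambient spaces. Since open neighbourhoods of the form $\{\operatorname{dist}(\cdot,U)<1/j\}$ are polygonally connected, there are paths $\gamma_j$ whose images converge to $U$ in the Hausdorff metric. Likewise there are paths $\xi_j$ from $v^-$ to $v^+$ whose images converge to $V$.

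Choose continuous $\psi_j$ within $1/j$ of $\psi\circ\gamma_j$ whose images affinely span $\mathbb R^d$. Choose invertible $A_j\to A$ with spectral radius at most $1/2$. The corresponding sets $Q_j$ converge to $Q$, because Lemma B.1 bounds the tails of the series uniformly. Let $p_j$ be the Euclidean projection of $p\circ\xi_j$ onto $Q_j$. Then $p_j$ is continuous and $p_j-p\circ\xi_j\to0$ uniformly.

Apply Steps 1–4 to $(A_j,\psi_j,p_j)$, and map the resulting continua by $(\gamma_j,\dots,\gamma_j,\xi_j)$. On the images, the oscillation of $\sum_iA^i\psi(u_i)+p(v)$ tends to zero. A subsequence of the images converges in the Hausdorff metric. The limit is a continuum in $U^n\times V$ with all the required properties. ∎

### B.6 Proof for Theorem 3.7

**Triangular form.** Substituting the updates of lower layers puts the state equations in the form

$$
h^l_t=W_lh^l_{t-1}+f_l(x_t,h^1_{t-1},\dots,h^{l-1}_{t-1}),\qquad h^l_t\in\mathbb R^{d_l},\quad l=1,\dots,I,
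$$

with continuous $f_l$. We use two such forms. The original layers give $I=L$ and $d_l\le m$. Splitting each matrix by its real Schur form gives $I\le N$ and $d_l\le2$. In both, every diagonal block has spectral radius at most $1/2$.

**Loop families.** A *loop family of level $l$ and length $K$* is a continuum of words $U\subset[-1,1]^K$, together with a state $s$ of the first $l$ blocks, such that every word of $U$ takes $s$ to $s$. At level $0$ there is no condition.

Take a family of level $l-1$. Started from $(s,h)$, a word $u\in U$ leads to $(s,Ah+\psi(u))$, where $A=W_l^K$ and $\psi$ is continuous. A concatenation $u_{q-1}\cdots u_0$, with $u_0$ read last, therefore acts on block $l$ by

$$
h\mapsto A^qh+\sum_{i<q}A^i\psi(u_i).\tag{9}
$$

If the sum is constant on a continuum of concatenations, that continuum is a loop family of level $l$. Indeed, the common affine map (9) has a fixed point, since $1$ is not an eigenvalue of $A^q$.

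For a word of length $K$, put $\chi(u)=(1-\mu)\sum_{i=1}^K\mu^{K-i}u(i)$. Write $\operatorname{osc}$ for maximum minus minimum. Every loop family of level $I$ satisfies

$$
2\epsilon\ge\frac{\mu\operatorname{osc}_U\chi}{1-\mu^K}.\tag{10}
$$

To see this, feed the model $j$ copies of $u\in U$, starting from the zero state. As $j\to\infty$ the state converges to $s$. This follows by induction on blocks, since each block obeys a stable linear recursion with convergent forcing. After one further input $0$, the model output has a limit independent of $u$. The target tends to $\mu\chi(u)/(1-\mu^K)$, which proves (10).

**The bound on $\tau$.** Fix an integer $\beta\ge3$. Start at level $0$ with $U=[-1,1]$ and $K=1$. Let $\delta$ be the oscillation of the arithmetic mean of a word over the current family. Initially $\delta=2$.

To pass block $l$, let $n=22d_l^6$ and $V=U$. Let $v^-$ and $v^+$ minimize and maximize the mean. Apply Proposition 3.6 with

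$$
p(v)=\sum_{i=n}^{\beta n-1}A^i\big(\psi(v)-\psi(v^-)\big)\in Q.
$$

To each point of $\Gamma$ associate the word consisting of $(\beta-1)n$ copies of $v$ followed by $u_{n-1}\cdots u_0$. By (9), these words form a loop family of level $l$ and length $\beta nK$.

Compare points of $\Gamma$ over $v^+$ and $v^-$. The copies of $v$ contribute $(1-1/\beta)\delta$ to the difference of the means. The last $n$ words cancel at most $\delta/\beta$. So the new oscillation is at least $(1-2/\beta)\delta$.

At level $I$ the length is $K=\prod_l22\beta d_l^6$. The quantity $\chi(u)/(1-\mu^K)$ is a weighted mean of $u$ with all weights at least $\mu^K/K$. It differs from the arithmetic mean by at most $2(1-\mu^K)\le2K/\tau$. Thus (10) gives

$$
\epsilon\ge\mu\left((1-2/\beta)^I-\frac{2K}\tau\right).\tag{11}
$$

Take $\beta=4I$, so that $(1-2/\beta)^I\ge1/2$. If $\tau\ge16K$, then (11) gives $\epsilon\ge\frac{15}{16}\cdot\frac38>\frac13$, a contradiction. Hence

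$$
\tau\le16\prod_{l=1}^I88\,I\,d_l^6.\tag{12}
$$

If $\epsilon\le1/\tau$, take $\beta=4$ instead. Then $2^{-I}\le(\mu^{-1}+2K)/\tau\le4K/\tau$, so

$$
\tau\le4\prod_{l=1}^I176\,d_l^6.\tag{13}
$$

**The bound on $\log(1/\epsilon)$.** Start again at level $0$, now with $K_0=\lceil\tau\rceil$ and $U=[-1,1]^{K_0}$. This time let $\delta=\operatorname{osc}_U\chi$, which is initially at least $1$.

Consider a family of level $l-1$ and length $K\ge K_0$. Put $d=d_l$ and $\nu=\mu^K$. Since $\tau\ge3$, we have $\nu\le1/2$ and $2^{-K}\le\nu/2$. We apply Proposition 3.6 in dimension $d+1$ to

$$
\hat A=\operatorname{diag}(A,\nu),\qquad\hat\psi=(\psi,\chi),\qquad n=22(d+1)^6.
$$

The corresponding set $B$ contains a vector of the form $(a,\delta)$. Let $\pi$ be the characteristic polynomial of $A$. Its coefficients have modulus at most $2^d$. Its roots have modulus at most $\nu/2$, so $|\pi(\nu)|\ge(\nu/2)^d$. As $B$ is symmetric and convex,

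$$
2^{-d}\hat A^n\pi(\hat A)(a,\delta)=(0,\kappa)\in Q,\qquad|\kappa|\ge4^{-d}\nu^{n+d}\delta\ge\nu^{2n}\delta.
$$

Take $V=[0,1]$, $v^-=0$, $v^+=1$ and $p(v)=(0,v\kappa)$. On the resulting continuum, $\sum_iA^i\psi(u_i)$ is constant, while

$$
\chi(u_{n-1}\cdots u_0)=\sum_{i<n}\nu^i\chi(u_i)=\text{constant}-v\kappa.
$$

We obtain a family of level $l$ and length $K_l=nK$ on which $\chi$ has oscillation at least $\mu^{2K_l}\delta$.

The lengths grow by factors of at least $3$, so $\sum_{l=1}^IK_l\le\frac32K_I$. By (10), $2\epsilon\ge\mu^{3K_I+1}$. Using $K_0\le4\tau/3$, we conclude that

$$
\log(1/\epsilon)\le\log2+\frac{3K_I+1}\tau\le5\prod_{l=1}^I22(d_l+1)^6.\tag{14}
$$

**Combining the bounds.** For the original layers, (12) and (14) give

$$
T\le80\,(88\cdot22\cdot64\,Lm^{12})^L\le(10^7Lm^{12})^L.
$$

For the Schur blocks they give

$$
T\le80\,(5632\cdot16038\,N)^N\le(10^{10}N)^N.
$$

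If $\epsilon\le1/\tau$, then (13) and (14) give $T\le20\,(11264\cdot16038)^N\le10^{10N}$. ∎

### B.7 Proof for Corollary 3.9

Constants in this proof may depend on $a$. Discard the time constants above $3(3/\epsilon)^{1/a}$, which costs $\epsilon/3$. Cover the remaining values of $\theta=1/\tau$ by $O(\log(1/\epsilon))$ dyadic intervals $[\theta_0,2\theta_0]\subset(0,1/3]$.

The kernel $\big((1-e^{-\theta})e^{-\theta k}\big)_{k\ge0}$ is an analytic $\ell^1$-valued function of $\theta$. Its norm is at most $10$ on the disc $|\theta-\frac32\theta_0|\le\theta_0$. Chebyshev interpolation at $q=O(\log(1/\epsilon))$ nodes per interval therefore has error at most $\epsilon/3$, with Lebesgue constant at most $q$.

Integrating the interpolants gives a combination of $O(\log^2(1/\epsilon))$ targets of the form (2), whose coefficients have absolute sum at most $q$. By Corollary 3.8, each can be approximated to error $\epsilon/(3q)$ with $O(\log(1/\epsilon))$ states. Running these models in parallel proves the upper bound.

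For the lower bound, let $\rho$ be the target kernel and $\hat\rho$ the kernel of a fast linear model. As in Appendix A, $\|\hat\rho-\rho\|_1\le\epsilon$, so $\|\hat\rho\|_1\le2$. Lemma B.1, applied to the joint state matrix, gives

$$
\sum_{k>j}|\hat\rho_k|\le8\cdot6^N(3/4)^j.
$$

The target satisfies $\sum_{k>j}\rho_k\ge e^{-1}\big(3/(j+1)\big)^a$ for $j\ge2$. This is at least $2\epsilon$ for some $j$ of order $\epsilon^{-1/a}$. For that $j$ we need $8\cdot6^N(3/4)^j\ge\epsilon$, and hence $N=\Omega(\epsilon^{-1/a})$. ∎

## Appendix C. Limitations

We count recurrent states and do not bound the size of the position-wise networks. The construction uses exact arithmetic and, by Remark 3.5, exponentially large gains. It shows which lower bounds are impossible and is not a practical architecture. No numerical experiments were run.

The theorems concern discrete time, worst-case error over real inputs, and input-independent matrices $W_l$. The upper bound treats targets with positive real poles. Slowly decaying oscillatory targets and selective recurrences are not covered.
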